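\documentclass[prl,onecolumn,tightenlines,nopacs]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\F}{\mathcal{F}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\result}[2]{\medskip\noindent{\bf Result #1.} {\em #2}\medskip}

\begin{document}

\title{Optimal ligand hopping in molecular information transmission}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Counting absorbed ligand molecules is a poor way to measure their
concentration when most bound molecules escape before absorption.
Hopping of molecules between identical receptors leaves the total count
unchanged, and symmetric hopping between two receptors is known not to
help. We ask what the best hopping network on $N$ receptors can do. We
allow arbitrary hopping rates and evaluate information at long times, to
the Gaussian order. The individual counts generically beat their sum
exactly when some receptor has unequal total rates of hopping in and
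out. At a fixed occupancy, and with absorption no faster than unbinding,
the largest gain is of order $\min(\sqrt N,k_{\rm off}/k_{\rm abs})$,
and a one-way chain achieves this order. Further, we construct networks
whose counts retain a fraction $1-O(N^{-1/24})$ of the information in
the {\em entire} binding history. The same networks do so for any fixed
positive rates of binding, unbinding and absorption.
\end{abstract}

\maketitle

{\em Introduction.} The accuracy of chemical sensing is limited by the
randomness of ligand binding \cite{BP}. An observer who sees the whole
history of a set of receptors can estimate the concentration with a
relative variance of one over the number of binding events, which is the
maximum likelihood limit \cite{EW}. A cell has no such record. It has
only the products of readout reactions, and when these are scarce, their
shot noise sets the accuracy \cite{GtW}.

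Singh, Tchernookov and Nemenman \cite{STN} studied a model in which the
readout is the number of molecules absorbed at each of two identical
receptors, and a bound molecule can hop from one receptor to the other.
Hopping anticorrelates the counts, which should be useful according to
the sign rule of population coding \cite{sign}. Yet they found no gain.
The total count is unaffected by hopping, and the difference of the
counts is uninformative at long times.

The invariance of the total has another consequence: hopping can be
redesigned at will without any loss of the information in the sum. How
much, then, can it add? Here we answer this question for $N$ receptors,
optimizing over all hopping networks. Symmetric networks turn out to be
among the worst. When absorption is rare, the best ones multiply the
information rate by a factor of order $\sqrt N$, and we prove that no
network does better. At fixed kinetic rates and $N\to\infty$, suitable
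networks reach the maximum likelihood limit itself, although the counts
carry no timing and may omit almost all of the bound molecules.

Several earlier studies come close to this question. For Ising-type
receptors on a lattice, read through their total activity, coupling was
found not to improve the signal-to-noise ratio, even out of equilibrium
\cite{Skoge}. For two sensors with a finite pool of readout molecules,
numerical optimization showed that asymmetric coupling can help
\cite{NSS}. A driven receptor with many internal states can approach the
maximum likelihood limit, provided that the time it spends signaling is
read without error \cite{Lang,Harvey}. In contrast, our receptors have
just two states, the readout noise is kept, and the optimization covers
every network of every size.

{\em Background.} A small example shows the mechanism. Let two receptors
each be occupied with probability $p=1-q$, and let a prime denote the
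derivative with respect to the logarithm of the concentration, so that
$p'=pq$. Suppose that bound molecules are absorbed at a very small rate
$a$. To the leading order in $a$, the counts are then independent and
Poisson. If receptor $i$ has the mean occupancy $f_i$, they carry the
Fisher information $a\sum_i f_i'^2/f_i$ per unit time. With symmetric
hopping $f_1=f_2=p$, and this equals $2apq^2$.

Now let molecules hop quickly from receptor 2 to receptor 1, and never
back. The number of bound molecules has the same distribution as before.
However, receptor 1 is occupied whenever this number is positive, and
receptor 2 only when it is two. Thus $f_1=1-q^2$, $f_2=p^2$, and
\begin{equation}
a\sum_i\frac{f_i'^2}{f_i}=2apq^2\times\frac{2}{1+q}.
\end{equation}
The information has grown because the {\em place} of an absorption tells
how many other molecules were bound at that moment. In a long chain the
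molecules form a jam with a sharp edge, as is familiar from models of
motor traffic \cite{PFF}, and absorptions locate this edge.

{\em The Model.} Each of $N$ identical receptors is empty or occupied,
$\eta_i\in\{0,1\}$. An empty receptor binds a molecule with the rate
$k=k_{\rm in}$, which is proportional to the concentration. A bound
molecule unbinds with the rate $u=k_{\rm off}$ and is absorbed with the
rate $a=k_{\rm abs}$. We assume $k,u,a>0$. A molecule at $i$ also hops
to $j$, if $j$ is empty, with the rate $h_{ij}\ge0$. We call the matrix
$(h_{ij})$ a {\em network}; it does not depend on $k$. This is an
exclusion process with Langmuir kinetics on a weighted graph
\cite{PFF,Neri}, and Ref.~\cite{STN} is the case $N=2$, $h_{12}=h_{21}$.
The system is always in its steady state $\pi$, with averages denoted by
$\av{\cdot}$. We write
\begin{equation}
b=u+a,\quad \gamma=k+b,\quad p=k/\gamma,\quad q=b/\gamma,\quad
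v=Npq,\quad f_i=\av{\eta_i}.
\end{equation}
Whatever the network, $n=\sum_i\eta_i$ evolves as it would for
independent receptors. It is a reversible birth-death process with the
spectral gap $\gamma$, and its steady state is binomial with the
variance $v$.

The cell knows only the numbers $Q_i$ of molecules absorbed at each
receptor during a time $t$. Let
$C_{ij}=\lim_{t\to\infty}{\rm cov}(Q_i,Q_j)/t$. Since
$\av{Q_i}=af_it$, the rate of (linear) Fisher information about $\ln k$
is
\begin{equation}
\F=a^2\sum_{ij}f_i'\,(C^{-1})_{ij}\,f_j',\qquad {}'\equiv k\,\partial_k .
\label{F}
\end{equation}
This is the quantity that we optimize. In the Gaussian approximation of
Ref.~\cite{STN}, a narrow prior with the mean $k$ and the variance
$\sigma_k^2$ gives the mutual information
$\frac12\ln(1+t\F\sigma_k^2/k^2)$.

{\em Solution.} We first express $\F$ as a projection. For a function
$g$ of the configuration, let $[g]=\int_0^tg(\eta(s))\,ds$. For linear
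combinations $X,Y$ of such integrals and of numbers of transitions,
define
\begin{equation}
(X,Y)=\lim_{t\to\infty}{\rm cov}(X,Y)/t,\qquad \|X\|^2=(X,X).
\end{equation}
The limit exists because the process is finite and irreducible. We write
$X\simeq Y$ if $\|X-Y\|=0$, so that deterministic and bounded terms can
be dropped.

Let $B_i,U_i,A_i$ be the numbers of binding, unbinding and absorption
events at $i$, each {\em compensated} by subtracting the time integral
of its rate. For example, $Q_i=a[\eta_i]+A_i$. Let $B,U,A$ be their sums
over $i$. Compensated counts of disjoint sets of transitions are
orthogonal martingales, and the squared norm of each is the mean rate of
its transitions. In particular,
\begin{equation}
\|B\|^2=Nkq=\gamma v,\qquad \|U\|^2=Nup,\qquad \|A\|^2=Nap.
\label{norms}
\end{equation}
Up to a bounded term from the initial state, $B$, $U$ and $A$ are the
derivatives of the log-likelihood of a trajectory with respect to
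$\ln k$, $\ln u$ and $\ln a$. Hence, if $X=\sum_iw_iQ_i+[g]$ has the
mean $\bar Xt$, and $w,g$ are held fixed, then
\begin{equation}
(X,B)=k\partial_k\bar X,\qquad (X,U)=u\partial_u\bar X,\qquad
(X,A)=a\partial_a\bar X.
\label{resp}
\end{equation}
This standard identity also underlies fluctuation-response inequalities
\cite{DS}. It gives $af_i'=(Q_i,B)$. Let $\Pi$ be the orthogonal
projection onto the span of the counts, and let $d(X)=\|X-\Pi X\|$ be
the distance to this span, which is a seminorm. Then Eq.~(\ref{F}) reads
\begin{equation}
\F=\|\Pi B\|^2=\max_{Y=\sum w_iQ_i}\frac{(Y,B)^2}{\|Y\|^2}
=\gamma v-d(B)^2 .
\label{proj}
\end{equation}
The ceiling $\gamma v$ is the rate of binding events. It is the Fisher
information rate of the whole trajectory, that is, the maximum
likelihood limit \cite{EW}.

Conservation of molecules gives $\gamma[n]\simeq B-U-A$, so the total
count $Q_+=\sum_iQ_i$ satisfies
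\begin{equation}
Q_+\simeq\frac a\gamma(B-U)+\Big(1-\frac a\gamma\Big)A .
\label{Qplus}
\end{equation}
By Eq.~(\ref{norms}), $(Q_+,B)=av$ and
$\|Q_+\|^2=Nap(1-2ka/\gamma^2)$. Thus $Q_+$ alone carries the
information rate
\begin{equation}
\F_+=\frac{avq}{1-2ka/\gamma^2},
\label{Fplus}
\end{equation}
which for $N=2$ is the result of Ref.~\cite{STN}.

Call a network {\em balanced} if $\sum_jh_{ij}=\sum_jh_{ji}$ for all
$i$. Then the hopping rates into and out of any configuration have equal
sums, so hopping preserves every distribution that depends only on $n$.
The steady state is therefore that of independent receptors, and $f_i=p$
for all $k,u,a$. By Eq.~(\ref{resp}), each difference
$\Delta_i=Q_i-Q_+/N$ is orthogonal to $B$, $U$ and $A$, and hence to
$Q_+$. So the differences contribute nothing to $\Pi B$. The converse
follows from an expansion at large $k$, given in Sec.~S2 of the
Supplementary Information. We obtain:

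\result{1}{Every network has $\F_+\le\F\le\gamma v$. A balanced network
has $\F=\F_+$. For any other network and any $u,a$, one has $\F>\F_+$
at all but finitely many $k$.}

We next bound the possible gain. Given the trajectory of the
occupancies, each departure of a molecule from the system is
independently an absorption with probability $a/b$. By the law of total
covariance, $C\succeq(ua/b)\,{\rm diag}(f_i)$. This shows that $C$ is
invertible, and that
\begin{equation}
\F\le\frac{ab}{u}\sum_i\frac{f_i'^2}{f_i}.
\label{shot}
\end{equation}
The task is to limit the steepness of the responses $f_i$ without
knowing the steady state.

Fix a set $E$ of receptors, and let $n_E=\sum_{i\in E}\eta_i$ and
$m=\av{n_E}$. Let $P_s$ be the transition matrix over a time $s$. Let
$V$ be the derivative of the generator with respect to $k$, so that
$Vg(\eta)=\sum_{i:\eta_i=0}\{g(\eta+e_i)-g(\eta)\}$, where $e_i$ adds a
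molecule at $i$. Since $V$ annihilates constants,
$K=\int_0^\infty VP_s\,ds$ converges, and the steady states obey
$\pi_{k+\varepsilon}=\pi_k+\varepsilon\,\pi_{k+\varepsilon}K$. Thus
$\partial_k\pi=\pi K$ and $\partial_k^2\pi=2\pi K^2$. Using
$\partial_kP_s=\int_0^sP_rVP_{s-r}\,dr$, we get
\begin{equation}
\partial_km=\int_0^\infty\pi VP_s\,n_E\,ds,\qquad
\partial_k^2m=2\int_0^\infty\pi V(\partial_kP_s)\,n_E\,ds .
\label{pert}
\end{equation}
The point of the second formula is that the unknown $\pi$ is not
differentiated.

Both integrals describe the fate of one extra molecule. We use the basic
coupling of exclusion processes \cite{Liggett}, recalled in Sec.~S1.
Copies started from $\eta$ and $\eta+e_i$ differ at a single moving
site, the second-class particle, until this difference is erased. The
erasure has the rate $\gamma$ in every state. Let $\xi_s$ be the
position of the difference in the coupled process with the erasing
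transitions deleted. Then
\begin{equation}
P_sn_E(\eta+e_i)-P_sn_E(\eta)=e^{-\gamma s}\Pr(\xi_s\in E\,|\,\eta,i).
\label{second}
\end{equation}
Start this process from the probability distribution
$\pi(\eta)(1-\eta_i)/(Nq)$ of the pair $(\eta,i)$. The number of
molecules on the other $N-1$ sites is then binomial with parameters
$N-1$ and $p$. It remains so, because it evolves as for $N-1$
independent receptors. The rate $k$ enters the coupled dynamics only
through binding at these sites. So, with the initial distribution held
fixed, the derivative of the log-likelihood with respect to $\ln k$ is
the compensated number $\tilde B_s$ of such bindings, and
$\av{\tilde B_s^2}=(N-1)kqs$.

Let $\tau$ be an independent exponential time with the mean $1/\gamma$.
Since $k^2\partial_k^2m=m''-m'$, Eqs.~(\ref{pert}) and (\ref{second})
become
\begin{equation}
m'=v\Pr(\xi_\tau\in E),\qquad
m''-m'=2v\,\av{(\tilde B_\tau-k\tau)\,{\bf 1}_{\xi_\tau\in E}},
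\end{equation}
where $-k\tau$ comes from differentiating $e^{-\gamma s}$. We drop this
negative term and apply the Cauchy-Schwarz inequality with
$\av{\tilde B_\tau^2}\le v$. For every network and every $E$, this gives
\begin{equation}
0\le m'\le v,\qquad m''\le m'+2v\sqrt{m'} .
\label{diffineq}
\end{equation}

To integrate this inequality, set $\phi=3v+\frac52\sqrt v$. Since
$|v'|\le v$, we have $|\phi'|\le\phi$, and therefore
\begin{equation}
\left(\frac{(m')^{3/2}}{\phi}\right)'
\le\frac{m'}{\phi}\Big(3v+\tfrac52\sqrt{m'}\Big)\le m' .
\end{equation}
Both $m$ and $(m')^{3/2}/\phi\le\sqrt v/3$ vanish as $k\to0$. Hence
\begin{equation}
(m')^{3/2}\le\phi\,m .
\label{steep}
\end{equation}
Now fix $k$, take $r>0$, and choose $E=\{i:f_i'>rf_i\}$. Then
$m\le m'/r$, and Eqs.~(\ref{diffineq}) and (\ref{steep}) give
$m'\le\min(v,\phi^2/r^2)$. All $f_i'$ are nonnegative, so
\begin{equation}
\sum_i\frac{f_i'^2}{f_i}=\int_0^\infty dr\sum_{i:f_i'>rf_i}f_i'
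\le\int_0^\infty\min\Big(v,\frac{\phi^2}{r^2}\Big)dr=6v^{3/2}+5v .
\label{cake}
\end{equation}

A simple network matches this bound. In the {\em one-way chain},
$h_{i+1,i}=h$ and all other hopping rates vanish. For large $h$ the
molecules fill the sites $1,\dots,n$. More precisely, Sec.~S1 shows
that, as $h\to\infty$ at fixed $N$,
\begin{equation}
\av{|\eta_i-{\bf 1}_{n\ge i}|}\to0,\qquad
\|[\eta_i-{\bf 1}_{n\ge i}]\|\to0 .
\label{sorted}
\end{equation}
Absorptions deep inside the jam add noise but no signal, so we discard
them and use $Y=\sum_{i>\ell}Q_i$. Set $g=\max(n-\ell,0)$. Then, up to
errors that vanish as $h\to\infty$,
\begin{equation}
Y\simeq a[g]+\sum_{i>\ell}A_i,\qquad
\Big\|\sum_{i>\ell}A_i\Big\|^2=a\av g .
\label{Y}
\end{equation}

Assume $v\ge1$. Let $\tilde n$ be binomial with parameters $N-1$ and
$p$, and let $\ell$ be an integer median of $\tilde n$. By
Eq.~(\ref{resp}), $(Y,B)\to a\av g'=av\Pr(\tilde n\ge\ell)\ge av/2$. A
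median is within one standard deviation of the mean, so
$\av g\le\frac12\sqrt v+\sqrt v+1\le\frac52\sqrt v$. The spectral gap of
$n$ gives $\|[g]\|^2\le2\,{\rm var}(g)/\gamma\le2v/\gamma$. Thus
$\limsup\|Y\|^2\le4a^2v/\gamma+5a\sqrt v
\le9a^2v/\min(\gamma,a\sqrt v)$. Inserting this into Eq.~(\ref{proj})
gives a lower bound, while Eqs.~(\ref{proj}), (\ref{shot}) and
(\ref{cake}) give the upper ones:

\result{2}{Every network has $\F\le(ab/u)(6v^{3/2}+5v)$. If $a\le u$ and
$v\ge1$, then
\begin{equation}
\frac1{36}\le\frac{\sup\F}{v\min(\gamma,\,a\sqrt v)}\le22 ,
\label{law}
\end{equation}
where the supremum is over all networks on $N$ receptors. The one-way
chain satisfies the lower bound in the limit $h\to\infty$.}

By Eq.~(\ref{Fplus}), $avq\le\F_+\le2avq$. So, under the same conditions
and at a fixed $p$, the largest gain $\F/\F_+$ is of order
$\min(\sqrt N,u/a)$.

The chain does not reach the ceiling $\gamma v$. We show in Sec.~S3 that
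it has
\begin{equation}
\lim_{N\to\infty}\lim_{h\to\infty}\frac{\F}{\gamma v}=\frac{u+a}{2u+a}.
\label{chain}
\end{equation}
For $a\ll u$ this is $1/2$, the Berg-Purcell value \cite{BP,EW}. The
chain measures the occupancy, which mixes the noise of unbinding with
that of binding. To remove the former, we will sweep molecules out of
the region where they bind before they can unbind, and measure the
resulting current.

Let $R=\lfloor N^{1/12}\rfloor$ and $M=\lfloor N/R\rfloor$. Arrange $RM$
receptors in $R$ columns of height $M$, and leave the remaining ones,
fewer than $R$, uncoupled. Fix any unit of time. Each column is a
one-way chain with $h=N^4$. In addition, a molecule hops from any site
of column $j<R$ to any given empty site of column $j+1$ with the rate
$\kappa/M$, where $\kappa=R^2$. We call this network the {\em cascade}.
It depends on $N$ alone. Below, $N$ is large, and the constants in
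$O(\cdot)$ depend only on $k,u,a$.

The column totals $n_j$ form a Markov process of their own. In it,
molecules pass from column $j$ to $j+1$ with the rate
$\psi_j=\kappa n_j(1-n_{j+1}/M)$. Let $x_j=\av{n_j}/M$ and
$\delta n_j=n_j-\av{n_j}$. The total rate of all transitions other than
the hops inside columns is at most $\Lambda=(\gamma+\kappa)N$. We need
three estimates, proved in Sec.~S1:
\begin{align}
&\|[g]\|^2=O(1+\av{g^2}\ln N)\quad\text{whenever }|g|\le N^2,
\label{e1}\\
&\Pr(\text{some column has a molecule above an empty site})
\le\Lambda M/h,\label{e2}\\
&\av{e^{|\delta n_j|/\sigma}}\le4,\quad\text{where }
\sigma=2\sqrt{\Lambda/\gamma}=O(R\sqrt N).\label{e3}
\end{align}

First we show that the counts determine $[n_j]$ and $[\psi_j]$
accurately. Let $y=\sigma\ln^2N$ and
$\ell=\max(0,\lfloor\av{n_j}-y\rfloor)$, and let $g$ now be the number
of empty sites among the lowest $\ell$ sites of column $j$. By
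Eqs.~(\ref{e2}) and (\ref{e3}),
$\av{g^2}\le M^2(\Lambda M/h+4e^{-\ln^2N})=O(1)$. The column has
$n_j-\ell+g$ molecules above the height $\ell$. So the sum of its counts
above this height is $\simeq a[n_j]+a[g]$ plus a compensated count of
squared norm $a\av{n_j-\ell+g}=O(y)$. With Eq.~(\ref{e1}), this gives
$d([n_j])^2=O(y)$. Next,
\begin{equation}
\psi_j={\rm const}+\kappa(1-x_{j+1})\,\delta n_j
-\kappa x_j\,\delta n_{j+1}-\frac\kappa M\,\delta n_j\,\delta n_{j+1},
\end{equation}
and Eqs.~(\ref{e1}) and (\ref{e3}) give
$\|[\delta n_j\delta n_{j+1}]\|^2=O(\sigma^4\ln N)$. Denoting sums over
the first $j$ columns by the subscript $\le j$, we conclude that
\begin{equation}
d\big(\gamma[n_{\le j}]+[\psi_j]\big)^2
=O\Big(R^2y+\kappa^2y+\frac{\kappa^2\sigma^4}{M^2}\ln N\Big)
=O(N^{11/12}\ln^2N).
\label{read}
\end{equation}

Second, we locate the edge of the jam. A mean current cannot exceed the
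total binding rate, so $\av{\psi_j}\le kN$. Therefore
\begin{equation}
x_j(1-x_{j+1})=\frac{\av{\psi_j}}{\kappa M}
+\frac{\av{\delta n_j\delta n_{j+1}}}{M^2}\le\epsilon
\end{equation}
for all $j<R$, with some $0<\epsilon=O(1/R)$, and we may assume
$\epsilon\le1/4$. Let $J\ge0$ be the largest index such that
$x_1,\dots,x_J\le2\epsilon$. If $x_j>2\epsilon$, then $x_{j+1}>1/2$, and
if $x_j>1/2$, then $x_{j+1}\ge1-2\epsilon$. By induction,
$x_j\ge1-2\epsilon$ for all $j\ge J+3$. Since $\sum_jx_j=Rp$, it follows
that $J=qR+O(1)$.

Finally, we average the currents just upstream of the edge. Let
$L=\lfloor\sqrt R\rfloor$, so that $L\le J<R$, and take $J-L<j\le J$.
Let $D_j$ be the compensated number of hops from column $j$ to $j+1$.
Conservation of molecules in the first $j$ columns gives
\begin{equation}
B-D_j\simeq\big(\gamma[n_{\le j}]+[\psi_j]\big)
+\big(U_{\le j}+A_{\le j}\big)+\big(B-B_{\le j}\big).
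\end{equation}
The first term is controlled by Eq.~(\ref{read}). The second has the
squared norm $b\av{n_{\le j}}\le2b\epsilon N$. The squared norm of the
third is $k$ times the mean number of empty receptors outside the first
$j$ columns, and this number is at most $(L+1)M+2\epsilon N+R$.
Altogether, $d(B-D_j)^2=O(N/\sqrt R)$, uniformly in $j$. A single $D_j$
is not small, but different $D_j$ are orthogonal, and
$\|D_j\|^2=\av{\psi_j}\le kN$. Averaging over the $L$ values of $j$, we
get
\begin{equation}
d(B)\le\frac1L\sum_jd(B-D_j)+\Big\|\frac1L\sum_jD_j\Big\|
=O\big(N^{1/2}R^{-1/4}\big).
\end{equation}
This suppression of noise by $L$ successive steps is the idea behind the
multistate receptors of Ref.~\cite{Lang}, realized here by transport
between receptors. Equation~(\ref{proj}) now yields:

\result{3}{For any fixed $k,u,a>0$, the cascade, which does not depend
on these rates, has
\begin{equation}
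\F=\gamma v\,\big(1-O(N^{-1/24})\big)\qquad\text{as }N\to\infty .
\label{ML}
\end{equation}}

This conclusion does not rely on the Gaussian approximation. The exact
Fisher information of the counts is at least that of their best linear
combination, by the Cram\'er-Rao inequality, and at most that of the
trajectory. So its lower and upper limiting rates both obey
Eq.~(\ref{ML}).

{\em Discussion.} We have determined how much information hopping can
add to the absorption counts of identical receptors. The finding of
Ref.~\cite{STN} that the sum suffices extends to every balanced network,
including driven ones such as a one-way ring, and generically fails for
all others. It can fail by an arbitrarily large factor: for large $N$,
the sum carries only the fraction $aq/(\gamma-2ka/\gamma)$ of what the
counts in a cascade carry. When absorption is rare, the gain comes from
steep responses of individual receptors rather than from the sign of
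their correlations. One absorption can then be worth of order $\sqrt N$
samples of an independent receptor. Unlike cooperative amplification
\cite{Skoge}, this causes no critical slowing down. By Sec.~S1, every
network forgets its initial state within a time of order
$\gamma^{-1}\ln N$.

The gain does require energy. For the cycle in which a molecule binds at
$i$, hops to $j$ and unbinds, the ratio of the products of the forward
and backward rates is $h_{ij}/h_{ji}$. Passive hopping between identical
receptors is therefore symmetric, and gains nothing. We have not limited
the dissipation or the hopping rates, and the optimum under such limits
remains open. The cascade establishes what is attainable and is not
meant as a realistic design: its rates are very large, and neither the
exponent $1/24$ nor the constants in Eq.~(\ref{law}) have been
optimized. As in Ref.~\cite{STN}, we have taken $t\to\infty$ first and
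considered small changes around a reference concentration. The weights
given to the counts depend on this concentration, although the chain and
the cascade do not.

\begin{thebibliography}{99}
\bibitem{BP} H.~C. Berg and E.~M. Purcell, Biophys. J. {\bf 20}, 193
(1977).
\bibitem{EW} R.~G. Endres and N.~S. Wingreen, Phys. Rev. Lett.
{\bf 103}, 158101 (2009).
\bibitem{GtW} C.~C. Govern and P.~R. ten Wolde, Proc. Natl. Acad. Sci.
USA {\bf 111}, 17486 (2014).
\bibitem{STN} V. Singh, M. Tchernookov, and I. Nemenman,
arXiv:1602.08530; Phys. Rev. E {\bf 94}, 022425 (2016).
\bibitem{sign} B.~B. Averbeck, P.~E. Latham, and A. Pouget, Nat. Rev.
Neurosci. {\bf 7}, 358 (2006); Y. Hu, J. Zylberberg, and E. Shea-Brown,
PLoS Comput. Biol. {\bf 10}, e1003469 (2014).
\bibitem{Skoge} M. Skoge, Y. Meir, and N.~S. Wingreen, Phys. Rev. Lett.
{\bf 107}, 178101 (2011); M. Skoge, S. Naqvi, Y. Meir, and N.~S.
Wingreen, Phys. Rev. Lett. {\bf 110}, 248102 (2013).
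\bibitem{NSS} V. Ngampruetikorn, D.~J. Schwab, and G.~J. Stephens, Nat.
Commun. {\bf 11}, 975 (2020).
\bibitem{Lang} A.~H. Lang, C.~K. Fisher, T. Mora, and P. Mehta, Phys.
Rev. Lett. {\bf 113}, 148103 (2014).
\bibitem{Harvey} S.~E. Harvey, S. Lahiri, and S. Ganguli, Phys. Rev. E
{\bf 108}, 014403 (2023).
\bibitem{PFF} A. Parmeggiani, T. Franosch, and E. Frey, Phys. Rev. E
{\bf 70}, 046101 (2004).
\bibitem{Neri} I. Neri, N. Kern, and A. Parmeggiani, New J. Phys.
{\bf 15}, 085005 (2013).
\bibitem{DS} A. Dechant and S.-i. Sasa, Proc. Natl. Acad. Sci. USA
{\bf 117}, 6430 (2020).
\bibitem{Liggett} T.~M. Liggett, {\em Stochastic Interacting Systems:
Contact, Voter and Exclusion Processes} (Springer, Berlin, 1999).
\bibitem{Joulin} A. Joulin, Bernoulli {\bf 13}, 782 (2007).
\end{thebibliography}

\newpage
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}{\bf Supplementary Information}\end{center}

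{\em S1. The coupling and three estimates.} Give each site a Poisson
clock of rate $k$ that sets $\eta_i=1$, and a clock of rate $b$ that
sets $\eta_i=0$. Give each ordered pair a clock of rate $h_{ij}$ that
replaces $(\eta_i,\eta_j)$ by
$(\min(\eta_i,\eta_j),\max(\eta_i,\eta_j))$. Run two copies with the
same clocks \cite{Liggett}. A pair clock preserves the sitewise order of
the copies and their numbers of molecules, and never increases the
number of sites where they differ. A site clock erases the difference at
its site. This proves Eq.~(\ref{second}). It also shows that any two
copies still differ at time $s$ with probability at most
$Ne^{-\gamma s}$.

Consequently, the stationary autocovariance of a function $g$ at the lag
$s$ is bounded in absolute value both by $\av{g^2}$ and by
$2N\max|g|^2e^{-\gamma s}$. Now $\|[g]\|^2$ is twice the integral of the
autocovariance over $s>0$. So, for every network and every $T\ge0$,
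\begin{equation}
\|[g]\|^2\le2T\av{g^2}+\frac{4N}{\gamma}\max|g|^2\,e^{-\gamma T}.
\label{mix}
\end{equation}
The choice $T=5\gamma^{-1}\ln N$ gives Eq.~(\ref{e1}).

For Eq.~(\ref{e2}), let $W$ be the sum of the heights of all molecules
in the columns. Whenever some column has a molecule above an empty site,
hops inside columns occur with a rate of at least $h$, and each lowers
$W$ by one. The other transitions have a total rate of at most
$\Lambda$, and each raises $W$ by at most $M$. The mean drift of $W$
vanishes in the steady state, which proves Eq.~(\ref{e2}). The same
argument applies to a single chain, with $M=N$ and $\Lambda=\gamma N$.
It gives the first limit in Eq.~(\ref{sorted}). The second follows from
Eq.~(\ref{mix}) on letting $h\to\infty$ and then $T\to\infty$.

For Eq.~(\ref{e3}) we use a standard argument for contracting Markov
chains, cf.~Ref.~\cite{Joulin}. Let $G_s=P_{T-s}n_j$ for $0\le s\le T$.
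This function depends only on the column totals, so hops inside columns
leave it unchanged. By Eq.~(\ref{second}), any other transition changes
it by an amount $|\Delta G_s|\le2e^{-\gamma(T-s)}$. Take
$|\lambda|\le1/2$, and recall that $e^x-1-x\le x^2$ for $|x|\le1$. The
backward equation for $G_s$ gives
\begin{equation}
\frac{d}{ds}\av{e^{\lambda G_s}}
=\Big\langle e^{\lambda G_s}\sum({\rm rate})
\big(e^{\lambda\Delta G_s}-1-\lambda\Delta G_s\big)\Big\rangle
\le4\Lambda\lambda^2e^{-2\gamma(T-s)}\av{e^{\lambda G_s}},
\end{equation}
where the sum is over the transitions out of the current state. We
integrate over $s$ and let $T\to\infty$, so that $G_0\to\av{n_j}$. This
gives $\av{e^{\lambda\delta n_j}}\le e^{2\Lambda\lambda^2/\gamma}$.
Since $\sigma\ge2$, we may take $\lambda=\pm1/\sigma$, and then
$\av{e^{|\delta n_j|/\sigma}}\le2e^{1/2}<4$.

{\em S2. Unbalanced networks.} Suppose that
$z_i=\sum_j(h_{ji}-h_{ij})\ne0$ for some $i$, and let $k\to\infty$ with
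everything else fixed. At $1/k=0$, the generator divided by $k$
describes pure binding and has a simple zero eigenvalue. So $\pi$ is
analytic in $(1/k,b)$ near $1/k=0$, and the expansions below can be
differentiated. Stationarity of $\av{\eta_i}$ means that
\begin{equation}
\gamma(f_i-p)=\sum_j\big\{h_{ji}\av{\eta_j(1-\eta_i)}
-h_{ij}\av{\eta_i(1-\eta_j)}\big\}.
\end{equation}
Since $n$ is binomial, there is an empty site with probability
$O(k^{-1})$, and there are two or more with probability $O(k^{-2})$. The
first fact shows that $f_j=p+O(k^{-2})$ for all $j$. The second then
shows that each average on the right equals $q+O(k^{-2})$. Hence
\begin{equation}
f_i-p=z_ib/k^2+O(k^{-3}).
\end{equation}
The mean rate of $\Delta_i$ is $a(f_i-p)$. By Eq.~(\ref{resp}),
$(\Delta_i,B)=-2abz_i/k^2+O(k^{-3})$, while $(\Delta_i,U)$ and
$(\Delta_i,A)$ are $O(k^{-2})$. By Eq.~(\ref{Qplus}), so is
$(\Delta_i,Q_+)$.

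If $\F=\F_+$, then $\Pi B=cQ_+$ with $c=av/\|Q_+\|^2=O(k^{-1})$. This
would give $(\Delta_i,B)=c\,(\Delta_i,Q_+)=O(k^{-3})$, which is false
for large $k$. Thus $\F-\F_+$ is a nonnegative rational function of $k$
that is not identically zero, and it has finitely many zeros.

{\em S3. The long chain.} The inner limit in Eq.~(\ref{chain}) exists
because $\F$ is bounded and rational in $h$. Write
\begin{equation}
B=\frac{b\,(B-U)+Z}{b+u},\qquad Z=uB+bU .
\end{equation}
The mean of a function $g(n)$ depends on the rates only through $k/b$,
so Eq.~(\ref{resp}) gives $([g(n)],Z)=0$. Also $(A_i,Z)=0$. By
Eq.~(\ref{sorted}), $(Q_i,Z)\to0$ as $h\to\infty$. The matrix $C^{-1}$
stays bounded, because $C\succeq(ua/b)\,{\rm diag}(f_i)$ and
$f_i\ge p^N$. Hence $\|\Pi Z\|\to0$.

Next, use Eq.~(\ref{Y}) with $\ell=\lfloor Np-N^{2/3}\rfloor$. By
Hoeffding's inequality, $\Pr(n<\ell)\le e^{-2N^{1/3}}$. Therefore
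$\av g=O(N^{2/3})$, and the spectral gap gives $\|[g]-[n]\|=O(1)$. So
$\limsup_{h\to\infty}d([n])=O(N^{1/3})$. The same holds for $d(B-U)$,
since $B-U\simeq(\gamma-a)[n]+Q_+$. Finally, Eq.~(\ref{norms}) gives
$\|B-U\|^2=\gamma v\,(b+u)/b$, and thus
\begin{equation}
\lim_{h\to\infty}\F=\Big(\frac b{b+u}\Big)^2\|B-U\|^2+O(N^{2/3})
=\frac{b}{b+u}\,\gamma v+O(N^{2/3}).
\end{equation}
This proves Eq.~(\ref{chain}).

\end{document}
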